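# How Often Must an Optimistic Cache Be Updated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic caching policies use request predictions to obtain a regret that vanishes with the prediction error, but they may change the cache after each of the $T$ batches of requests. We determine how many of these updates are needed. Every optimistic Follow-The-Regularized-Leader policy with proximal regularizers can be modified so that its regret bound grows by only $\varepsilon$, while the cache changes $O(\sqrt{T\log(T/\varepsilon)})$ times, whatever the quality of the predictions. When the cache size $k$ is proportional to the catalog and batches contain at most $R$ requests, $\Theta(\sqrt{kT\log 2R})$ updates are necessary and sufficient to turn exact predictions into zero regret. More generally, we characterize the trade-off between regret, prediction error and movement in every online linear optimization problem. For many experts and for small caches we also find its exact exponent.

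## 1. Introduction

Online learning provides caching policies that need no statistical model of the requests [2,3]. Their regret with respect to the best static cache is of order $\sqrt T$ over $T$ time-slots. When predictions are available, *optimistic* policies replace $T$ by the total squared prediction error [4,5], so that exact predictions give zero regret.

Updating a cache is expensive. For this reason, Faticanti and Neglia [1] proposed to run optimistic policies on batches of requests. They analysed two instances of Follow-The-Regularized-Leader (FTRL), called Optimistic Bipartite Caching (OBC) and Per-Coordinate Optimistic Caching (PCOC), and asked how the update frequency affects the regret.

Both policies may still update after every batch, and good predictions make them less stable, because their regularizers vanish with the error. Consider two files, a cache of size one, and the exactly predicted batches $(1,0),(0,2),(2,0),(0,2),\dots$ Both policies replace the whole cache in every slot. A strong fixed regularizer prevents this, but it brings back the $\sqrt T$ regret.

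We show that optimism and rare updates are compatible. A policy that moves toward a predicted leader gains on every static cache, and this gain can pay for a stronger regularizer. Our main contributions are:

*1)* We design a *self-financed* regularizer that can be added to any proximal optimistic FTRL policy. With it, OBC and PCOC keep their regret bounds up to an additive $\varepsilon$, store whole files, and perform $\tilde O(\sqrt{kT})$ updates (Theorem 5.1, Corollaries 1 and 2).

*2)* We prove a lower bound on the number of updates for all randomized, fractional policies. For $k=\Theta(N)$, where $N$ is the catalog size, zero regret under exact predictions takes $\Theta(\sqrt{kT\log 2R})$ updates (Theorem 5.3, Corollary 3).

*3)* We solve the problem for every convex set and every norm. Let $V_\tau$ be, up to a factor two, the ordinary minimax regret over $\tau$ slots. With prediction error $\eta$ per slot, a regret of order $(\eta+2^{-J})V_T$ is the best possible with movement of order $JV_{T/J}$ (Theorem 5.4).

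*4)* We find the exact exponent of this trade-off for the traffic of a small cache. In particular, with $N$ experts, exact predictions and $B$ expected switches, the minimax regret is $\sqrt{T\ln N}\exp\big(-(4+o(1))B^2/(T\ln N)\big)$ (Theorem 5.5).

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 presents the algorithm, which is analysed in Section 5. Section 6 concludes.

## 2. Related Work

Optimistic caching was introduced in [4], building on [5]. It was extended to whole files in [7] and to batches in [1]. These policies may update in every slot. Without predictions, batches and prescribed update times are studied in [6,9,10], and fetching costs in [8].

For $N$ experts and no predictions, regret $O(\sqrt{T\log N})$ is achievable with as many expected switches [11,12]. Altschuler and Talwar [13] show that fewer switches increase the regret and that more are useless. Continuous versions appear in [14,15]. With exact predictions, the perturbed-leader analysis of [11] gives regret $O(T\log N/B)$ for $B$ expected switches, so it needs linearly many switches for constant regret. This is the best earlier trade-off we know. We show that the true decay is Gaussian in $B$.

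Other works add the switching cost to the regret. The sum cannot be bounded by the quadratic variation of the losses alone [16], and it remains of order $\sqrt T$ with hints [17] or lookahead [18]. These results leave open how much movement a small regret requires.

We use several existing ideas. Keeping the negative stability terms in an optimistic analysis is standard [19]. AdaHedge [20] sets its regularizer from accumulated losses due to instability, whereas we set it from accumulated gains. Reinvesting such gains has analogues in market making [21] and portfolio theory [22]. Regularizers built from martingales go back to [23,24], and the potential in Section 5.5 is of the root-logarithmic type used in [25]. Lazy sampling comes from [11,12]. Independent restarts, and the observation that one switch gains at most one slot's cost against random losses, appear in [13].

## 3. System Description and Problem Formulation

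### 3.1. System Model

We follow [1], with $N$ files, capacity $1\le k\le N/2$, and a known number $T$ of slots. We write $y_{1:t}=\sum_{s\le t}y_s$, $z_+=\max\{z,0\}$ and $\ln^+z=(\ln z)_+$.

**Cache State.** The state $x_t$ belongs to $\mathcal X=\{x\in[0,1]^N:\sum_ix_i=k\}$. The integral states form the set $\mathcal S=\mathcal X\cap\{0,1\}^N$. We let $\Lambda=\ln\binom Nk\le k\ln(eN/k)$.

**Cost Function.** Slot $t$ brings a batch $r_t\in\mathbb N^N$ of at most $R$ requests, possibly none. With per-file costs $w_i>0$, the cache pays $\sum_iw_ir_{t,i}(1-x_{t,i})$. The gradient of this cost is $g_t$, where $g_{t,i}=-w_ir_{t,i}$.

**Predictions.** Before choosing $x_t$, the policy receives a prediction $\tilde g_t$ with $\|\tilde g_t\|_1\le R\|w\|_\infty$. The error is $e_t=g_t-\tilde g_t$, and predictions are *exact* if all errors vanish. Requests and predictions are arbitrary, but they do not depend on the policy's random choices.

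**Cache Updates.** The initial state $x_0$ is chosen before any prediction arrives. The number of updates is $U_T=|\{t\le T:x_t\ne x_{t-1}\}|$. The *traffic*, that is, the amount of data fetched, is $\sum_t\frac12\|x_t-x_{t-1}\|_1$.

### 3.2. Online Caching Problem

We treat both measures within one problem. Let $K\subset\mathbb R^d$ be compact and convex, with diameter $\Delta>0$ in a norm $\|\cdot\|$. Define
$$\|g\|_*=\max\{\langle g,v\rangle: v\in\operatorname{span}(K-K),\ \|v\|\le1\},$$
and suppose that $\|g_t\|_*,\|\tilde g_t\|_*\le G$. The regret and the *movement* of a policy are
$$\mathrm{Reg}_T=\max_{x^\star\in K}\sum_{t=1}^T\langle g_t,x_t-x^\star\rangle,\qquad M_T=\sum_{t=1}^T\|x_t-x_{t-1}\|.$$

For $\eta\in[0,1]$, consider all sequences with $G=1$ and $\|e_t\|_*\le\eta$ for every $t$. We denote by $\mathcal R^*(T,B,\eta)$ the minimax expected regret on these sequences, among randomized policies with $\mathbb EM_T\le B$ on each of them.

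## 4. Optimistic Caching with a Self-Financed Regularizer

A proximal optimistic FTRL policy is specified by continuous convex functions $\rho_0,\rho_1,\ldots\ge0$ on $K$. The function $\rho_0$ is fixed in advance. For $t\ge1$, $\rho_t$ is chosen at the end of slot $t$ and satisfies $\rho_t(x_t)=0$. We call these functions the *base regularizers*.

For a finite convex function $\psi$ on $K$, let
$$D_\psi(y,x)=\psi(y)-\psi(x)-\psi'(x;y-x)\in[0,\infty],$$
where $\psi'$ is the one-sided directional derivative. This quantity is additive in $\psi$ and ignores linear terms. If $x$ minimizes $\psi$ on $K$, then $\psi(y)-\psi(x)\ge D_\psi(y,x)$.

**Definition.** Let $a,b>0$ and $\omega(s)=a(s-b)_+$. A continuous, strictly concave function $H:K\to(0,\infty)$ is an *$(a,b)$-potential* if
$$D_{-H}(y,x)\ge\omega(\|y-x\|)\,H(y)\qquad\text{for all }x,y\in K.\tag{1}$$
We write $\kappa=\max H/\min H$.

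Algorithm 1 adds $-\beta_tH$ to the FTRL objective. The weight $\beta_t$ starts near zero and grows multiplicatively whenever the policy moves by more than $b$.

> **Algorithm 1: Self-Financed Optimistic FTRL**
>
> **Input:** base regularizers, an $(a,b)$-potential $H$, $\varepsilon>0$, $\gamma\in(0,1)$.
>
> Set $\bar\beta=3G/(\gamma a\min H)$ and $\beta_1=\min\{\bar\beta,\varepsilon/\max H\}$. For $t=1,\dots,T$:
>
> 1. Receive $\tilde g_t$ and define $x_t(\beta)=\arg\min_{x\in K}\{\langle g_{1:t-1}+\tilde g_t,x\rangle+\rho_{0:t-1}(x)-\beta H(x)\}$.
> 2. If $t\ge2$, find $\beta_t\in[\beta_{t-1},\bar\beta]$ such that $\beta_t=\min\{\bar\beta,\ \beta_{t-1}(1+\omega(\|x_t(\beta_t)-x_{t-1}\|))\}$.
> 3. Play $x_t=x_t(\beta_t)$, observe $g_t$, and form $\rho_t$.

The minimizer in step 1 is unique, and hence continuous in $\beta$. Step 2 therefore asks for a fixed point of a continuous map from an interval to itself, which exists.

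### 4.1. The OBC and PCOC Regularizers

Let $E_{t,i}=\sum_{s\le t}e_{s,i}^2$ and $E_t=\sum_iE_{t,i}$. Both policies use $\rho_0=0$ and $\rho_t(x)=\frac12\sum_i\sigma_{t,i}(x_i-x_{t,i})^2$. We tune their free constants so that
$$\sigma_{1:t,i}=\sqrt{E_t/k}\quad\text{(OBC)},\qquad \sigma_{1:t,i}=\sqrt{2E_{t,i}}\quad\text{(PCOC)}.$$

### 4.2. Lazy OBC and Lazy PCOC

To control the number of updates, we take $K$ to be the set of distributions $\mu$ on $\mathcal S$, with the total variation norm. Costs, predictions and base regularizers are evaluated at the mean of $\mu$, which lies in $\mathcal X$. Then $\Delta=1$, and we may take $G=R\|w\|_\infty$. The potential is
$$H(\mu)=\Lambda-\sum_{X\in\mathcal S}\mu(X)\ln\mu(X).\tag{2}$$

Starting from a point mass $\mu_0$, Algorithm 1 produces deterministic distributions $\mu_t$. The cache keeps its state $X_{t-1}$ with probability $\min\{1,\mu_t(X_{t-1})/\mu_{t-1}(X_{t-1})\}$. Otherwise it draws $X_t$ with probability proportional to $(\mu_t-\mu_{t-1})_+$. It follows that $X_t\sim\mu_t$ and $\mathbb EU_T=M_T$.

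Randomization is necessary for integral caches. Against a deterministic policy with unit costs, always request one of the first $k+1$ files that is absent from $x_{t-1}$, and predict it exactly. Every slot then contains a miss or an update, while the best static cache has at most $T/2$ misses. Hence $\mathrm{Reg}_T+U_T\ge T/2$.

## 5. Performance Analysis

### 5.1. Regret and Movement of Algorithm 1

The usual analysis of optimistic FTRL bounds the regret by $\rho_{0:T}(x^\star)+S_{1:T}$, where $x^\star$ is the best static state and
$$S_t=\sup_{y\in K}\{\langle e_t,x_t-y\rangle-D_{\rho_{0:t}}(y,x_t)\}.$$
Algorithm 1 preserves this bound up to $\varepsilon$. Its movement bound depends neither on the errors nor on the base regularizers.

**Theorem 5.1.** *On every sequence, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\varepsilon+\rho_{0:T}(x^\star)+S_{1:T},\tag{3}$$
$$M_T\le\frac{bT}{1-\gamma}+2\Delta+\Big(\frac1a+\Delta\Big)\ln^+\frac{3\kappa G}{\gamma a\varepsilon}.\tag{4}$$

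*Proof.* Let $F_t$ be the objective in step 1 with $\beta=\beta_t$. Then
$$F_{t+1}=F_t+\rho_t+\langle e_t+\tilde g_{t+1},\cdot\rangle-(\beta_{t+1}-\beta_t)H.\tag{5}$$
The point $x_t$ minimizes $F_t+\rho_t$, and $\rho_t(x_t)=0$. By (1), for every $y\in K$,
$$F_t(y)+\rho_t(y)-F_t(x_t)\ge D_{\rho_{0:t}}(y,x_t)+\beta_t\,\omega(\|y-x_t\|)H(y).\tag{6}$$

*Regret.* For the analysis, set $x_{T+1}=x^\star$, $\tilde g_{T+1}=0$ and $\beta_{T+1}=\beta_T$. Write $s_t=\|x_{t+1}-x_t\|$. For every $t\le T$ we have $\beta_{t+1}-\beta_t\le\beta_t\omega(s_t)$. At $y=x_{t+1}$, the last term of (6) therefore pays for the last term of (5), and
$$\begin{aligned}F_{t+1}(x_{t+1})-F_t(x_t)&\ge D_{\rho_{0:t}}(x_{t+1},x_t)+\langle e_t+\tilde g_{t+1},x_{t+1}\rangle\\&\ge\langle e_t,x_t\rangle+\langle\tilde g_{t+1},x_{t+1}\rangle-S_t.\end{aligned}$$
Sum over $t$. Since $F_1(x_1)\ge\langle\tilde g_1,x_1\rangle-\varepsilon$ and $F_{T+1}(x^\star)\le\langle g_{1:T},x^\star\rangle+\rho_{0:T}(x^\star)$, we obtain (3).

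*Movement.* Let $1\le t<T$. If $\beta_{t+1}<\bar\beta$, the inequality $\ln(1+z)\ge z/(1+z)$ gives
$$\ln\frac{\beta_{t+1}}{\beta_t}=\ln(1+\omega(s_t))\ge\frac{a(s_t-b)}{1+a\Delta}.$$
Thus $s_t\le b+(1/a+\Delta)\ln(\beta_{t+1}/\beta_t)$. These logarithms sum to at most $\ln(\bar\beta/\beta_1)$, which is the logarithm in (4).

If $\beta_t=\bar\beta$, combine $F_{t+1}(x_{t+1})\le F_{t+1}(x_t)$ with (5) and (6) to get
$$\bar\beta\,a(s_t-b)\min H\le\langle e_t+\tilde g_{t+1},x_t-x_{t+1}\rangle\le3Gs_t.$$
By the choice of $\bar\beta$, this gives $s_t\le b/(1-\gamma)$.

There remain the move from $x_0$ to $x_1$ and at most one step with $\beta_t<\bar\beta=\beta_{t+1}$. Each has length at most $\Delta$. ∎

### 5.2. Number of Updates of Lazy OBC and Lazy PCOC

**Corollary 1.** *Let $G=R\|w\|_\infty$ and $\ell=\max\{1,\ln(6G\sqrt{\Lambda T}/\varepsilon)\}$. For suitable $a,b,\gamma$, the policies of Section 4.2 satisfy*
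$$\mathbb E\,\mathrm{Reg}_T\le\varepsilon+2\sqrt{kE_T}\quad\text{(OBC)},\qquad\mathbb E\,\mathrm{Reg}_T\le\varepsilon+\sum_{i=1}^N\sqrt{2E_{T,i}}\quad\text{(PCOC)}.$$
*For these or any other base regularizers,*
$$\mathbb EU_T\le\bar U:=\tfrac32\sqrt{\Lambda T\ell}+\ell+2.$$

*Proof.* The function (2) takes values in $[\Lambda,2\Lambda]$. For $s=\|\nu-\mu\|$, Pinsker's inequality gives
$$D_{-H}(\nu,\mu)=\mathrm{KL}(\nu\|\mu)\ge2s^2\ge8b(s-b)_+.$$
Hence $H$ is a $(4b/\Lambda,b)$-potential for every $b>0$, with $\kappa=2$. Take $\gamma=\frac12$ and $b=\frac12\sqrt{\Lambda\ell/T}$. Then $1/a=\frac12\sqrt{\Lambda T/\ell}$, the logarithm in (4) is at most $\ell$, and (4) gives $\bar U$.

For the regret, $S_t\le\sum_ie_{t,i}^2/(2\sigma_{1:t,i})$, where $0/0=0$. We use $\sum_tc_t/\sqrt{c_{1:t}}\le2\sqrt{c_{1:T}}$ for $c_t\ge0$ [26, Lemma 3.5].

For OBC, squared Euclidean distances in $\mathcal X$ are at most $2k$. Each of $\rho_{0:T}(x^\star)$ and $S_{1:T}$ is then at most $\sqrt{kE_T}$. For PCOC, coordinates differ by at most one, and each of the two terms is at most $\sum_i\sqrt{E_{T,i}/2}$. ∎

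Apart from $\varepsilon$, these regret bounds are no larger than those of [1]. For example, take unit costs, $N=1000$, $k=10$, $R=100$ and $\varepsilon=1$. Over $10^6$ batches, the expected number of updates is below $44{,}000$.

The budget can also be enforced on every run.

**Corollary 2.** *Let $B$ be an integer with $B\ge\max\{\bar U,\sqrt{T\ln^+(GT/\varepsilon)}\}$. The regret bounds of Corollary 1, with $2\varepsilon$ in place of $\varepsilon$, are attained by policies that never make more than $4B$ updates.*

*Proof.* Divide the slots into at most $B$ blocks of length at most $\lceil T/B\rceil$. In the first slot of each block, draw $X_t\sim\mu_t$ independently of the past. This leaves the marginals unchanged.

Let $Y_j$ count the other updates in block $j$. The $Y_j$ are independent, lie in $[0,T/B]$, and have total mean at most $B$. Since $e^z\le1+(e-1)z$ on $[0,1]$, Markov's inequality applied to $\exp(\frac BT\sum_jY_j)$ gives
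$$\Pr\Big(\sum_jY_j>3B\Big)\le e^{(e-4)B^2/T}\le e^{-B^2/T}.$$
Freezing the cache after $4B$ updates thus adds at most $GTe^{-B^2/T}\le\varepsilon$ to the expected cost. ∎

### 5.3. Lower Bounds

Our adversary sends random requests of increasing intensity and may stop at any time. The policy must therefore keep its regret small at every scale. Predictions are exact, so the bounds apply to every policy whose guarantee reduces to $\varepsilon$ when the errors vanish.

Let $K_0\subseteq K$ be compact and nonempty. An adapted sequence $(u_t)$ on a finite filtered probability space is *fair* if $\|u_t\|_*\le1$ and $\mathbb E[\langle u_t,x\rangle\mid\mathcal F_{t-1}]\ge0$ for all $x\in K$, with equality on $K_0$.

**Lemma 5.2.** *Let $(u_t)_{t\le T}$ be fair, and let $\lambda_t\in[0,1]$ be deterministic. Suppose a policy has expected regret at most $\varepsilon$ and expected movement at most $B$ on every exactly predicted realization of $(\lambda_1u_1,\dots,\lambda_tu_t,0,\dots,0)$, for every $t\le T$.*

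*(i) There are $m_s\ge0$ with $m_{1:T}\le B$ such that, for every $t$,*
$$\mathbb E\max_{x\in K}\Big\langle-\sum_{s\le t}\lambda_su_s,x\Big\rangle\le\varepsilon+\sum_{s\le t}\lambda_sm_s.\tag{7}$$

*(ii) Suppose $(u_t)$ consists of $J$ independent copies of a fair sequence of length $\tau$, followed by zeros, and $\lambda_t=2^{j-J}$ in copy $j$. If $\varepsilon\ge0$ and $v=\mathbb E\max_{x\in K_0}\langle-u_{1:\tau},x\rangle$, then*
$$Jv\le2^J\varepsilon+2B.\tag{8}$$

*Proof.* (i) Let $m_s=\mathbb E\|x_s-x_{s-1}\|$ on the untruncated sequence. Up to slot $t$, the policy behaves identically on the sequence truncated after $t$. The state $x_{s-1}$ depends only on $u_1,\dots,u_{s-1}$ and on independent coins. Therefore
$$\mathbb E\langle u_s,x_s\rangle\ge\mathbb E\langle u_s,x_{s-1}\rangle-m_s\ge-m_s.$$
The regret guarantee on the truncated sequence now gives (7).

(ii) Let $m^{(i)}$ be the sum of the $m_s$ over copy $i$. Apply (7) at the end of copy $j$, and evaluate its left side at the point of $K_0$ that is best for copy $j$ alone. This point is independent of the earlier copies, so they contribute zero in expectation. Hence
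$$v\le2^{J-j}\varepsilon+\sum_{i\le j}2^{i-j}m^{(i)}.$$
Summing over $j$ proves (8). ∎

**Theorem 5.3.** *Assume unit costs. Suppose a policy, possibly randomized and fractional, has expected regret at most $\varepsilon$ and $\mathbb EU_T\le U$ whenever predictions are exact. For every integer $1\le J\le\min\{T/k,\log_2 2R\}$,*
$$U\ge\frac{\sqrt{kTJ}}{12}-\frac{2^J\varepsilon}{R}.$$

*Proof.* Give $\mathcal X$ the norm $\|\cdot\|_\infty$, so that $M_T\le U_T$. Let the files $I_t$ be independent and uniform among the first $2k$ files. Define $u_t$ by $\langle u_t,x\rangle=\frac1{2k}\sum_ix_i-x_{I_t}$, which equals $\frac12-x_{I_t}$ on $\mathcal X$. This sequence is fair, with $K_0$ the set of states supported on the first $2k$ files.

Let $\tau=\lfloor T/J\rfloor\ge k$. Split the $2k$ files into pairs and cache the more requested file of each pair. This gives $v\ge\frac k2\mathbb E|Z|$, where $Z$ is the difference between the two counts of one pair over $\tau$ slots. We have $\mathbb EZ^2=\tau/k$ and $\mathbb EZ^4\le\tau/k+3(\tau/k)^2\le4(\tau/k)^2$. By Hölder's inequality,
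$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac12\sqrt{\tau/k}.$$
Since $\tau\ge T/(2J)$, it follows that $Jv\ge\sqrt{kTJ}/6$.

Let $Q=2^{J-1}\lfloor R/2^{J-1}\rfloor\in[R/2,R]$. In copy $j$, send $2^{j-J}Q$ requests for $I_t$, which is a valid batch. Up to a constant, its cost is $Q\langle2^{j-J}u_t,x\rangle$. The claim follows from (8), with $\varepsilon/Q$ in place of $\varepsilon$. ∎

**Corollary 3.** *Assume unit costs, exact predictions, $T\ge k\log_22R$ and $0\le\varepsilon\le\sqrt{kT}/48$. The least worst-case expected number of updates compatible with expected regret at most $\varepsilon$ is*
$$\Omega\big(\sqrt{kT\log2R}\big)\qquad\text{and}\qquad O\big(\sqrt{\Lambda T\log2R}\big).$$
*For $k=\alpha N$ with $\alpha$ fixed, it is $\Theta(\sqrt{kT\log2R})$.*

*Proof.* The lower bound is Theorem 5.3 with $J=\lfloor\log_22R\rfloor$.

For the upper bound, use Corollary 1 with $\varepsilon_0=\sqrt{\Lambda T}$, so that $\ell=\ln6R$. Let $\pi_t$ be the $\mu_t$-probability of the states that are not optimal for batch $t$. While $\pi_{1:t-1}<\varepsilon_0$, replace a non-optimal $X_t$ by an optimal state for that slot only.

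The expected number of replacements is at most $\varepsilon_0+1$. Each adds at most two updates and saves at least one miss. If $\pi_{1:T}<\varepsilon_0$, every batch is served optimally. Otherwise, the expected saving is at least $\varepsilon_0$. In both cases the expected regret is at most zero. ∎

### 5.4. The Trade-off for an Arbitrary Set and Norm

Define
$$V_\tau=\sup\ \mathbb E\max_{x\in K}\langle-u_{1:\tau},x\rangle,$$
where the supremum is over martingale difference sequences on finite probability spaces with $\|u_t\|_*\le1$. The minimax regret without predictions or movement constraints lies between $V_\tau$ and $2V_\tau$ [27]. We use this fact only to interpret the next theorem.

By its definition, $V_\tau$ is nondecreasing and subadditive. Moreover $\Delta\le2V_1$, as one sees by giving a random sign to a functional that attains the diameter.

**Theorem 5.4.** *For every $K$, every norm, every $\eta\in[0,1]$ and all integers $1\le J\le T$, let $B_J=JV_{\lfloor T/J\rfloor}$. Then*
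$$\mathcal R^*(T,\,B_J/4,\,\eta)\ge\max\{\eta,2^{-J-2}\}\,V_T,$$
$$\mathcal R^*(T,\,141B_J,\,\eta)\le(12\eta+2^{-J-2})\,V_T.$$
*The upper bound is attained by Algorithm 1.*

*Proof.* Let $\tau=\lfloor T/J\rfloor$. Then $T\le2J\tau$, and so $V_T\le2B_J$.

*Lower bound.* Martingale differences are fair with $K_0=K$. If regret $\varepsilon$ is achievable with movement $B_J/4$, then (8) gives $B_J\le2^J\varepsilon+B_J/2$. Hence $\varepsilon\ge2^{-J-2}V_T$. Next, take $\tilde g_t=0$ and $g_t=\eta u_t$, with $(u_t)$ a martingale difference sequence. Every policy has zero expected cost, which gives the bound $\eta V_T$.

For the upper bound we build a potential. Fix an integer $n\ge1$ and a point $c$ in the relative interior of $K$. Put $K'=2K-c$, whose relative interior contains $K$. Let $W=4V_n$ and $\delta=W/n$.

*Step 1: every finite martingale $y_0,\dots,y_n$ in $K'$ satisfies $\mathbb E\sum_t\|y_t-y_{t-1}\|\le W$.*

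Choose adapted $u'_t$ with $\|u'_t\|_*\le1$ and $\langle u'_t,y_t-y_{t-1}\rangle=\|y_t-y_{t-1}\|$. The vectors $u_t=\frac12(\mathbb E[u_t'\mid\mathcal F_{t-1}]-u_t')$ are martingale differences with $\|u_t\|_*\le1$. Therefore
$$\tfrac12\,\mathbb E\sum_t\|y_t-y_{t-1}\|=\mathbb E\langle-u_{1:n},y_n\rangle\le2V_n.$$

*Step 2: a bounded value function.* For $x\in K'$, let
$$\Phi_n(x)=\sup\ \mathbb E\sum_t(\|y_t-y_{t-1}\|-2\delta)_+,$$
over finite martingales in $K'$ of any length with $y_0=x$. We claim that $0\le\Phi_n\le W$.

Given such a martingale, let $t_0=0$. Let $t_j$ be the first time after $t_{j-1}$ at which $\|y_t-y_{t_{j-1}}\|>\delta$, or $\infty$ if there is none. Let $\nu$ count the finite $t_j$ with $j\ge1$. Put $z_j=y_{t_j}$, where $y_\infty$ is the final value. By optional stopping, $(z_j)$ is a martingale.

The step of $y$ at a finite time $t_j$ has length at most $\|z_j-z_{j-1}\|+\delta$. Every other step has length at most $2\delta$. Hence
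$$\sum_t(\|y_t-y_{t-1}\|-2\delta)_+\le\sum_{j\ge1}\|z_j-z_{j-1}\|-\delta\nu.$$
The steps $j\in(in,(i+1)n]$ of $z$ vanish unless $\nu\ge in$, an event known at the start of this block. Applying Step 1 conditionally to each block gives
$$\mathbb E\sum_j\|z_j-z_{j-1}\|\le W\sum_{i\ge0}\Pr(\nu\ge in)\le W+\delta\,\mathbb E\nu.$$
This proves the claim.

*Step 3: curvature.* A martingale started at $x+\theta(y-x)$ may first jump to $y$ with probability $\theta$ and to $x$ otherwise. Thus
$$\Phi_n(x+\theta(y-x))\ge(1-\theta)\Phi_n(x)+\theta\Phi_n(y)+\theta\big((1-\theta)\|y-x\|-2\delta\big)_+.$$
So $\Phi_n$ is concave on $K'$, and therefore continuous on $K$. Subtracting $\Phi_n(x)$, dividing by $\theta$ and letting $\theta\downarrow0$, we get
$$D_{-\Phi_n}(y,x)\ge(\|y-x\|-8V_n/n)_+.\tag{9}$$

*Step 4: the policy.* Take $\rho_0=\eta(4V_T-\Phi_T)$ and $\rho_t=0$ for $t\ge1$. By (9), $S_t\le8\eta V_T/T$. With $\varepsilon=2^{-J-2}V_T$, inequality (3) gives the claimed regret.

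Let $H$ be $\Phi_\tau$ plus a strictly concave quadratic with values in $[4V_\tau,8V_\tau]$ on $K$. Then $4V_\tau\le H\le12V_\tau$. By (9), $H$ is a potential with $a=1/(12V_\tau)$, $b=8V_\tau/\tau$ and $\kappa\le3$. With $\gamma=\frac12$ and $\Delta\le2V_\tau$, inequality (4) gives
$$M_T\le32JV_\tau+4V_\tau+14V_\tau\ln(864\cdot2^J)\le141\,JV_\tau.\qquad∎$$

In the common case $V_\tau\asymp\sqrt{\Gamma\tau}$, we have $B_J\asymp\sqrt{\Gamma TJ}$. A predictor with a small error $\eta\ge2^{-T}$ is then fully exploited with movement of order $\sqrt{\Gamma T\log(1/\eta)}$, and no smaller order suffices.

### 5.5. The Exact Exponent for Small Caches

We now take $K=\mathcal X$ with the norm $\frac12\|\cdot\|_1$, so that movement is traffic. Here $\Delta=k$ and $\|g\|_*=\max_ig_i-\min_ig_i$. Up to additive constants in the cost, the normalization $G=1$ describes real-valued request volumes in $[0,1]$ for each file.

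**Theorem 5.5.** *Let $\Gamma=k^2\ln(N/k)$. If $N/k\to\infty$, $B/\sqrt{\Gamma T}\to\infty$ and $B/(kT)\to0$, then*
$$\mathcal R^*(T,B,0)=\sqrt{\Gamma T}\,\exp\Big(-(4+o(1))\frac{B^2}{\Gamma T}\Big).$$

*Proof.* Put $\alpha=k/N$ and $\ell=4B^2/(\Gamma T)$. Then $\ell\to\infty$ and $\ell\ln(1/\alpha)/T\to0$. Fix $\gamma\in(0,1/6)$.

*Upper bound.* Let $\varphi$ solve $\varphi''=1/\varphi$ on $[0,1]$, with $\varphi(0)=\alpha$ and $\varphi'(0)=0$. It is increasing and strictly convex, and $(\varphi')^2=2\ln(\varphi/\alpha)$. Let $p=\varphi'(1)$. Since $\varphi(z)\le\alpha+pz$, we have $p^2\le2\ln(1/\alpha)+2\ln(1+p)$. Consequently,
$$k^2(1+p)^2\le(2+o(1))\Gamma.\tag{10}$$

Define $\Psi(x)=\sum_i\varphi(x_i)$, which is at most $k(1+p)$ on $\mathcal X$. Let $C=(1+\gamma)k(1+p)$ and $H=C-\Psi$. Then $H\ge\gamma k(1+p)$ and $\kappa\le(1+\gamma)/\gamma$.

Write $y=x+sv$ with $s>0$ and $\|v\|_1=2$, and set $h(z)=H(x+zv)$. By Cauchy–Schwarz and $H\Psi\le C^2/4$,
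$$-h''(z)=\sum_i\frac{v_i^2}{\varphi(x_i+zv_i)}\ge\frac4{\Psi(x+zv)}\ge\frac{16}{C^2}h(z).$$
For $z\in[0,s]$, concavity and positivity give $h(z)\ge(z/s)h(s)$. Also $|h'|\le p$, so $h(z)\ge(1-s/(\gamma k))h(s)$. Hence
$$D_{-H}(y,x)=\int_0^s(s-z)(-h''(z))\,dz\ge\frac{16}{C^2}H(y)\,s^2\max\Big\{\frac16,\ \frac12\Big(1-\frac s{\gamma k}\Big)\Big\}.$$

Let $\delta=B/T=o(k)$, so that eventually $6\delta\le\gamma^2k$. Use the second entry of the maximum when $s\le6\delta$ and the first otherwise. In both cases, $s^2$ times the maximum is at least $(1-\gamma)\delta(s-\delta/2)_+$. By (10) and $(1-\gamma)/(1+\gamma)^2>1-3\gamma$, the function $H$ is eventually a potential with
$$a=8(1-3\gamma)\delta/\Gamma,\qquad b=\delta/2.$$

Run Algorithm 1 with zero base regularizers and $\varepsilon=\sqrt{\Gamma T}e^{-(1-6\gamma)\ell}$. By (3), the regret is at most $\varepsilon$. Since $1/a=o(\sqrt{\Gamma T})$, the logarithm in (4) is eventually at most $(1-6\gamma)\ell$. Also $ak\to0$ and $k=o(B)$. Thus, eventually,
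$$M_T\le\frac B2\Big(\frac1{1-\gamma}+\frac{1-6\gamma}{1-3\gamma}+o(1)\Big)\le B.$$

*Lower bound.* Suppose regret $\varepsilon$ is achievable with movement $B$. Let $\ell'=(1+\gamma)\ell$ and $q=e^{-\ell'/T}$. Apply (7) with $\lambda_t=q^{T-t}$ and $u_t=-\xi_t/2$, where the $\xi_t$ are independent and uniform on $\{\pm1\}^N$. Multiplying by $(1-q)/\lambda_t$ and summing over $t$ gives
$$(1-q)\sum_{t=1}^TA_t\le\varepsilon e^{\ell'}+B,\qquad A_t=\tfrac12\,\mathbb E\max_{x\in\mathcal X}\Big\langle\sum_{s\le t}q^{t-s}\xi_s,x\Big\rangle\ge0.\tag{11}$$

We use Kolmogorov's converse exponential inequality [28, Lemma 8.1]. For every $\theta>0$ there are $c_1,c_2>0$ with the following property. If $Z$ is a sum of independent centered variables bounded by $1$, with variance $\zeta$, then
$$\Pr(Z>z)\ge e^{-(1+\theta)z^2/(2\zeta)}\qquad\text{whenever }c_1\sqrt\zeta\le z\le c_2\zeta.$$

The coordinates of $\sum_{s\le t}q^{t-s}\xi_s$ are independent sums of this kind. Uniformly over $t\ge T/\sqrt{\ell'}$, their variance is
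$$\zeta=\frac{1-q^{2t}}{1-q^2}=(1+o(1))\frac T{2\ell'}.$$
Let $n=\lfloor N/k\rfloor$. Then $n\to\infty$ and $\ln n=o(\zeta)$. For fixed $\theta\in(0,1)$, each coordinate eventually exceeds $(1-\theta)\sqrt{2\zeta\ln n}$ with probability at least $n^{-(1-\theta)}$.

The maximum of $n$ coordinates therefore exceeds this level with probability $1-o(1)$. Its negative part has expectation at most $\sqrt\zeta$. Since $\theta$ is arbitrary, its expectation is at least $(1-o(1))\sqrt{2\zeta\ln n}$.

Caching the best file in each of $k$ disjoint groups of size $n$ gives $A_t\ge(\frac12-o(1))\sqrt{\Gamma T/\ell'}$ for these $t$. As $(1-q)T\sim\ell'$, inequality (11) yields
$$\varepsilon e^{\ell'}+B\ge(\tfrac12-o(1))\sqrt{\Gamma T\ell'}=(\sqrt{1+\gamma}-o(1))B.$$
Because $B/\sqrt{\Gamma T}\to\infty$, eventually $\varepsilon\ge\sqrt{\Gamma T}e^{-(1+\gamma)\ell}$. Letting $\gamma\downarrow0$ completes the proof. ∎

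For $k=1$, this is prediction with $N$ experts. Traffic equals the number of switches for policies that select single experts, and the sampling rule of Section 4.2 turns Algorithm 1 into such a policy. If $N\to\infty$ and $\ln N=T^{o(1)}$, the expected number of switches necessary and sufficient for constant regret under exact predictions is therefore
$$(1+o(1))\sqrt{\tfrac18\,T\ln T\ln N}.$$
By Theorem 5.1, the same number suffices to retain any bound of the form (3) under arbitrary predictions.

### 5.6. Batch Selection

Finally, we ask whether a longer forecast should be used as one batch or as a sliding window. Let $\mathcal R_L^*(T,B)$ be the minimax regret when $g_t,\dots,g_{t+L-1}$ are known exactly before $x_t$ is chosen.

**Corollary 4.** *If $2L$ divides $T$, then*
$$L\,\mathcal R^*\big(T/(2L),B,0\big)\le\mathcal R_L^*(T,B)\le L\,\mathcal R^*(T/L,B,0).$$

*Proof.* For the upper bound, merge every $L$ slots into one.

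For the lower bound, expand each gradient $g_j$ into a block of $L$ zero slots followed by $L$ copies of $g_j$. Knowing $g_1,\dots,g_j$, we can simulate a sliding-window policy to the end of block $j$, because it sees only zeros beyond that block. Among the states it uses in the last $L$ slots of the block, play the cheapest for $g_j$. The resulting regret is at most $1/L$ times that of the simulated policy, and the movement is no larger. ∎

Together with Theorem 5.4, this shows that batches as long as the exact forecast are optimal, up to constant factors in budget and regret, over the range covered by that theorem. If $I$ unit-cost requests are served in exactly predicted batches of size $R$, and $k=\alpha N$, zero regret needs only $O(\sqrt{k(I/R)\log2R})$ expected updates, compared with the $I/R$ of [1].

## 6. Conclusions

We showed that optimistic caching keeps its regret guarantees when the cache changes in only about $\sqrt T$ of the $T$ slots. We then characterized the trade-off between regret, prediction error and movement for every online linear problem, and computed its exact exponent for many experts and for the traffic of small caches.

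Three limitations remain. For integral caches, the regret guarantees hold in expectation against an oblivious adversary. For $k=o(N)$, our bounds on the number of updates differ by a factor of order $\sqrt{\ln(eN/k)}$. Finally, we count changes of the cache and not arithmetic operations: Algorithm 1 still solves an optimization problem in every slot.
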